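# Robust Human-AI Complementarity for Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

People consult the same AI forecast for many different decisions, usually without knowing how accurate it is. For squared error in a Gaussian model, Byun and Wilder (2026) found the exact condition on human and AI error correlation under which such a forecast guarantees an improvement over the human alone. We prove that the same quantity settles the question for *every* decision problem in which the human's own signal matters. The action set is arbitrary, and the loss need not be convex, continuous or monotone. For bounded losses, the guaranteed gain is at least a fixed power of the value of the human's information. For monotone losses, we find the optimal guarantee and a rule attaining it. We extend the existence result to arbitrary priors, vector signals and non-Gaussian AI errors. For nonlinear monotone signals, we prove it for single-crossing losses and show that it fails for general ones.

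## 1 Introduction

An AI prediction is rarely an end in itself. A scientist who asks a language model to forecast an effect may use the answer to choose an experiment, set a dose or abandon a project. The payoffs of these decisions need not resemble squared error: a drug, for example, may be useful only if its effect falls within a window. Human-AI teams often fail to realize the gains available to them (Vaccaro et al., 2024), so it is important to know whether conditions for successful collaboration carry over from one decision to another.

Byun and Wilder (2026) study a decision maker who understands their own signal but has only an uncertainty set for the quality of the AI's. Their central result is an exact threshold for squared error in a Gaussian model. A positive weight on the AI guarantees a gain precisely when a certain margin, which compares the AI's accuracy with the correlation of the two errors, stays above zero. Negatively correlated errors ensure this for an informative AI. A separate construction shows that the threshold is sufficient for one binary investment problem. This leaves open how the answer depends on the decision being made.

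We show that it essentially does not. Call a problem *responsive* if the human does strictly better with their own signal than with any fixed action. On a connected uncertainty set, a responsive problem admits a guaranteed gain if and only if the margin is bounded away from zero. This remains true when the variance of the AI signal and its covariance with the human signal are also unknown. The proof needs a different kind of rule, since in some problems no linear adjustment of the human's forecast helps, even when the distribution is known.

We then ask how large the gain is. We give a lower bound that is uniform over bounded losses and an exact answer for monotone losses. The optimal rule strictly improves the guarantee of Byun and Wilder's investment rule at every cost other than $1/2$. Finally, we leave the Gaussian model and identify both extensions and a limit of the result.

## 2 Related Work

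**Human-AI Decision Making.** We take the model, the margin and the residualized AI signal from Byun and Wilder (2026). Our main theorem extends their Propositions 3.4 and 3.6 (squared error) and 3.8 and 3.9 (investment) to all responsive problems. Steyvers et al. (2022) and Guo et al. (2026) relate error correlation to complementarity in classification, and Amin et al. (2026) study overlapping information and correlation neglect.

**Robust Use of Advice.** Peng et al. (2024) show that calibration alone does not permit reliable collaboration in binary classification. De Oliveira et al. (2021) study sources whose marginals are known and whose correlation is arbitrary. Alonso et al. (2026) characterize the robust value of an AI with a certified payoff, for finitely many states and actions. Their main model assumes conditionally independent signals, and their thresholds depend on the payoff function. Our condition allows correlated errors and does not involve the payoffs.

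**Value of Information.** A weak signal can have little or no value (Radner and Stiglitz, 1984). De Lara and Gossner (2020) show that a known signal is valuable exactly when it can move the posterior out of the region where the currently optimal actions stay optimal. We must show that this happens for every responsive loss, and that one rule profits from it throughout the uncertainty set. We combine an envelope argument (Milgrom and Segal, 2002) with the idea behind the uniqueness criterion of Osgood (1898). Our result for monotone losses applies the comparison inequality of Slepian (1962) and Tchen (1980), in the spirit of Athey and Levin (2018). The versions of these tools that we need are proved in the appendix.

## 3 Model for Complementarity under Arbitrary Losses

A decision maker observes a human signal $\phi_H$ and an AI signal $\phi_{AI}$ about a state $\theta$, where $(\theta,\phi_H,\phi_{AI})\sim N(0,\Sigma)$. The human signal is scaled so that $\mathbb E[\theta\mid\phi_H]=\phi_H$. Both $v=\operatorname{Var}(\phi_H)$ and $\sigma_H^2=\operatorname{Var}(\theta\mid\phi_H)$ are positive. The AI *residual* is $r=\phi_{AI}-\mathbb E[\phi_{AI}\mid\phi_H]$, and the *margin* is

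$$
\kappa(\Sigma)=\operatorname{Cov}(\theta-\phi_H,\phi_{AI})
=\operatorname{Cov}(\theta,\phi_{AI})\frac{\operatorname{Var}(\phi_H\mid\theta)}{v}-\operatorname{Cov}(\phi_H,\phi_{AI}\mid\theta). \tag{1}
$$

The second equality, due to Byun and Wilder, follows by regressing both signals on $\theta$. The decision maker knows only that $\Sigma$ lies in a nonempty set $\mathcal U$.

**Assumption 3.1.** The set $\mathcal U$ is bounded, its elements share the law of $(\theta,\phi_H)$, and $\inf_{\mathcal U}\operatorname{Var}_\Sigma(r)>0$.

Byun and Wilder also impose the following condition. We use it only to measure the size of the gain.

**Assumption 3.2.** The elements of $\mathcal U$ share the law of $(\phi_H,\phi_{AI})$.

Write $\underline\kappa=\inf_{\mathcal U}\kappa(\Sigma)$. Under Assumption 3.2, the error covariance is a decreasing affine function of $\operatorname{Cov}(\theta,\phi_{AI})$. Hence $\underline\kappa>0$ is exactly their threshold

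$$
\gamma<\delta\,\frac{\operatorname{Var}(\phi_H\mid\theta)}{\operatorname{Var}(\phi_H)},
\qquad \delta=\inf_{\mathcal U}\operatorname{Cov}(\theta,\phi_{AI}),\quad
\gamma=\sup_{\mathcal U}\operatorname{Cov}(\phi_H,\phi_{AI}\mid\theta).
$$

A *decision problem* consists of a measurable action space $\mathcal D$ and a measurable loss $\ell(a,\theta)\ge0$, subject to two regularity conditions. First, there is a measurable human-only rule $d_H$ such that $d_H(x)$ minimizes the posterior expected loss given $\phi_H=x$, for every $x$. Second, $\ell(d_H(\phi_H),\theta)$ and each $\ell(a,\theta)$ have finite second moments.

A joint rule $d$ maps both signals to a possibly random action. Its expected loss is $L_\Sigma(d)$, and we drop the subscript for rules that ignore the AI. The problem is *responsive* if $L(d_H)<L(a)$ for every constant action $a$. Some such condition is needed, since no signal helps when one action is best in every state. The *guarantee* of a rule is its smallest improvement on $d_H$ over $\mathcal U$, and the best guarantee is

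$$
\Gamma=\sup_d\ \inf_{\Sigma\in\mathcal U}\ \big[L(d_H)-L_\Sigma(d)\big]\ \ge 0 .
$$

Robust complementarity means that $\Gamma>0$. Our main result characterizes it.

**Theorem 3.3.** *Suppose Assumption 3.1 holds.*

*(a) If $\inf_{\mathcal U}\kappa>0$ or $\sup_{\mathcal U}\kappa<0$, then every responsive problem has a deterministic joint rule with a strictly positive guarantee.*

*(b) If $\inf_{\mathcal U}|\kappa|=0$, then $\Gamma=0$ in every decision problem.*

*In particular, if $\mathcal U$ is connected, then in every responsive problem $\Gamma>0$ if and only if $\inf_{\mathcal U}|\kappa|>0$.*

By (1), negatively correlated errors and $\delta>0$ therefore give robust complementarity in every responsive problem. The only case left out is a disconnected $\mathcal U$ on which the margin jumps over zero. There, under Assumption 3.2, squared error already has $\Gamma=0$ (Theorem 3.7(b)).

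To see the idea behind part (a), fix an action $a=d_H(x_0)$. Let $G(x)$ be the posterior regret of playing $a$ when $\phi_H=x$. Then $G(x_0)=0$, and responsiveness means that $G$ is positive elsewhere. Our rule switches from $d_H(x)$ to $a$ with a probability that is affine in the AI signal, clipped at a level $T$. Up to constants and a factor $1/T$, switching earns

$$
|\kappa|\,|G'(x)|-T\,G(x)-\text{(an error exponentially small in } T).
$$

The first term appears because the AI signal moves beliefs, on average, in the same direction as a change in $x$. If this expression were never positive, we would have $|G'|\lesssim G\log(1/G)$. A function obeying this inequality cannot leave zero. So switching must pay for some $T$ and some set of human signals.

The argument can be made quantitative. Let $\Delta=\inf_aL(a)-L(d_H)$ be the value of the human's information.

**Proposition 3.4.** *Suppose Assumptions 3.1 and 3.2 hold and $\underline\kappa>0$. Put $p=1+v\operatorname{Var}(r)/\underline\kappa^2$. Every problem with losses in $[0,1]$ and $\Delta>0$ satisfies*

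$$
\Delta\le\Big(1+10\sqrt{\log(1/\Gamma)}\Big)\,\Gamma^{1/p}.
$$

Thus $\Gamma\ge\Delta^{p+o(1)}$ as $\Delta\to0$, uniformly over action sets and losses. Section 4 shows that an exponent greater than one is unavoidable.

### 3.1 Binary Decisions and Monotone Losses

Call a problem *monotone* if $\ell(a,\theta)-\ell(a',\theta)$ is monotone in $\theta$ for every pair of actions. Every loss that is a convex function of $a-\theta$ is monotone. So is the investment problem of Byun and Wilder, in which investing pays $1\{\theta\ge\tau\}-c$ for a cost $c\in(0,1)$ and declining pays zero.

Suppose Assumptions 3.1 and 3.2 hold and $\underline\kappa>0$. Let $\Sigma_0$ be the matrix in the closure of $\mathcal U$ with margin $\underline\kappa$. Under $\Sigma_0$ the posterior is $N(\mu_b,\sigma_b^2)$, where

$$
b=\underline\kappa/\operatorname{Var}(r),\qquad \mu_b=\phi_H+br,\qquad \sigma_b^2=\sigma_H^2-b^2\operatorname{Var}(r).
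$$

We take $\sigma_b>0$, since otherwise $\mathcal U$ is a single distribution in which the signals reveal $\theta$.

**Proposition 3.5.** *In this setting, consider a monotone problem, and let $a_b(\mu)$ be a measurable choice of optimal action for the belief $N(\mu,\sigma_b^2)$. Then $d^\star=a_b(\mu_b)$ has the largest guarantee of all joint rules, and*

$$\Gamma=L(d_H)-L_{\Sigma_0}(d^\star).$$

*In the investment problem, $d^\star$ invests when $\mu_b\ge\tau+\sigma_b\Phi^{-1}(c)$. If $c\ne1/2$, its guarantee strictly exceeds that of the rule in Proposition 3.9 of Byun and Wilder (2026).*

Byun and Wilder set this plug-in rule aside because a particular override of the human can be harmful. The proposition shows that it is nonetheless optimal for their criterion, which averages over signals. For absolute error it gives $\Gamma=\sqrt{2/\pi}\,(\sigma_H-\sigma_b)$. For squared error it gives $\Gamma=\underline\kappa^2/\operatorname{Var}(r)$, attained by the residual rule that they describe. Their stated maximum, $\underline\kappa^2/\operatorname{Var}(\phi_{AI})$, concerns the smaller class of rules $\phi_H+b\phi_{AI}$.

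### 3.2 Beyond the Gaussian Model

Now let $\theta$ have any prior $\pi$ on any measurable space. Let

$$\phi_H=f(\theta)+\epsilon_H\in\mathbb R^n,\qquad \phi_{AI}\in\mathbb R^m,$$

where $f$ is measurable and $\epsilon_H$ is independent of $\theta$. The uncertainty set $\mathcal U$ consists of joint laws $\xi$ that share the law of $(\theta,\phi_H)$. Decision problems and $\Gamma$ are defined as before.

**Assumption 3.6.** The error $\epsilon_H$ has density $q=e^{-\psi}$, where $\psi\in C^2$ and $\|\nabla^2\psi\|\le\beta$. For every ball $Q\subset\mathbb R^n$ there is $\zeta>0$ such that $\mathbb E_\xi[e^{2\zeta|\phi_{AI}|}\mid\phi_H=x]$ is bounded over $x\in Q$ and $\xi\in\mathcal U$.

The first condition covers Gaussian, logistic and Student errors. We begin with AI signals whose conditional mean is linear:

$$
\mathbb E_\xi[\phi_{AI}\mid\theta,\epsilon_H]=\Lambda_\xi f(\theta)+C_\xi\,\epsilon_H. \tag{2}
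$$

The matrix $K_\xi=\Lambda_\xi-C_\xi$ plays the role of the margin. It measures how much more the AI responds to the informative part of the human signal than to its noise.

**Theorem 3.7.** *Suppose Assumption 3.6 holds with $\epsilon_H\sim N(0,I_n)$, and (2) holds with uniformly bounded matrices. Let $\mathcal K$ be the closed convex hull of $\{K_\xi:\xi\in\mathcal U\}$.*

*(a) If every matrix in $\mathcal K$ has rank $n$, then $\Gamma>0$ in every responsive problem.*

*(b) Suppose in addition that $f(\theta)=\theta$ has nonsingular covariance, every $\xi$ is centered Gaussian, and all $\xi$ share the law of $(\phi_H,\phi_{AI})$. If some matrix in $\mathcal K$ has rank less than $n$, then squared-error estimation of some linear function of $\theta$ is a responsive problem with $\Gamma=0$.*

Part (a) covers discrete states and panels of several AI systems. Apart from (2) and the tail bound, the AI errors may depend arbitrarily on the state and on the human's error.

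We turn to nonlinear signals, with $\theta$ and both signals real. A problem is *single-crossing* if every difference $h=\ell(a,\cdot)-\ell(a',\cdot)$ changes sign at most once. That is, for some $w\in\{\pm1\}$ and $\theta_0\in[-\infty,\infty]$, we have $wh\le0$ below $\theta_0$ and $wh\ge0$ above it. Monotone problems are single-crossing.

**Proposition 3.8.** *Suppose Assumption 3.6 holds and $f$ is nondecreasing. Suppose there is $k>0$ such that, for all $\xi\in\mathcal U$ and all $x$,*

$$
t\mapsto \mathbb E_\xi[\phi_{AI}\mid\theta=t,\phi_H=x]-kf(t)\quad\text{is nondecreasing on }\mathbb R. \tag{3}
$$

*Then $\Gamma>0$ in every responsive single-crossing problem.*

In the nonlinear model of Byun and Wilder, $\phi_{AI}=g(\theta)+\epsilon_{AI}$ with $g'\ge k_0>0$. The pair of errors is independent of $\theta$, and $\mathbb E[\epsilon_{AI}\mid\epsilon_H]$ is nonincreasing. If $f'\le F$, these conditions give (3) with $k=k_0/F$. Condition (3) also allows positive dependence, provided the slope of $\mathbb E[\epsilon_{AI}\mid\epsilon_H]$ is at most a constant smaller than $k_0/F$. Their result for this model covers only squared error, but it needs neither Assumption 3.6 nor a bound on $f'$, so Proposition 3.8 does not contain it.

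Here the restriction on the loss cannot be dropped.

**Proposition 3.9.** *There is a single distribution in the nonlinear model of Byun and Wilder, satisfying their conditions and those of Proposition 3.8, under which a responsive two-action problem has $\Gamma=0$.*

## 4 Synthetic Examples

Two Gaussian examples, both solved in closed form, explain the shape of our results.

**Adjusting the forecast can fail.** Let $v=\sigma_H^2=1$, and let investing pay $u(\theta)=\theta^3-3\theta$, so that $\ell(a,\theta)=u(\theta)^+-a\,u(\theta)$ for $a\in\{0,1\}$. Since $\mathbb E[u\mid\phi_H=x]=x^3$, the problem is responsive and $d_H(x)=1\{x\ge0\}$. Let $W$ be any linear combination of the signals with unit variance, and put $t=\operatorname{Cov}(\theta,W)\in[-\sqrt2,\sqrt2]$. Then $\mathbb E[u\mid W]=t^3W^3+3t(1-t^2)W$, so $d_H(W)$ earns $(3t-t^3)/\sqrt{2\pi}$. The human alone has $t=1$, and

$$2-(3t-t^3)=(t-1)^2(t+2)\ge0.$$

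Feeding a linearly pooled forecast to the human's rule therefore never helps, however accurate the AI is. Theorem 3.3 still gives a guaranteed gain at any positive margin.

**The gain can be polynomially smaller than $\Delta$.** Let $a\in\{\pm1\}$ and $\ell(a,\theta)=1\{a\theta<-\tau\}$ with $\tau>0$. Each constant action loses $\Phi(-\tau/\sqrt{v+\sigma_H^2})$. The human plays the sign of $\phi_H$, so $\Gamma\le L(d_H)\le\Phi(-\tau/\sigma_H)$. As $\tau\to\infty$,

$$\Gamma\le\Delta^{1+v/\sigma_H^2-o(1)}.$$

The exponent in Proposition 3.4 is $p=1+v/(\sigma_H^2-\sigma_b^2)$, which matches this as $\sigma_b\to0$. We do not claim that $p$ is optimal for fixed $\sigma_b>0$.

## 5 Conclusion

In the Gaussian model, whether an AI of uncertain quality can be used for a guaranteed gain is a property of the signals. On a connected uncertainty set, one margin answers the question for every responsive problem. The loss determines how the AI should be used and how much is gained. For nonlinear signals, negative dependence of errors extends to single-crossing problems under regularity conditions, but not to all problems. The exact guarantee for non-monotone losses remains open. So does the case of non-responsive problems, where the AI might change a decision that the human's signal never would.

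## Impact Statement

This work is theoretical. Its guarantees compare expected losses with those of the human alone, and they rely on a correct model of the human's signal. They do not promise an improvement in each individual case.

## A Proofs

We first prove three lemmas in the general model of Section 3.2. They give Theorem 3.7, from which we deduce Theorem 3.3.

### A.1 Auxiliary Lemmas

Suppose Assumption 3.6 holds. For a function $U$ of the state, define the unnormalized posterior expectation

$$\langle U\rangle_x=\int U(\theta)\,q(x-f(\theta))\,\pi(d\theta).$$

If $U$ also depends on $\phi_{AI}$, then $\langle U\rangle_x$ denotes $\langle1\rangle_x\,\mathbb E_\xi[U\mid\phi_H=x]$. Integrating over $x$ gives the ordinary expectation. For a fixed action $a$, put

$$
h_x=\ell(a,\cdot)-\ell(d_H(x),\cdot),\qquad s_x(\theta)=-\nabla\psi(x-f(\theta)),
$$
$$
G(x)=\langle h_x\rangle_x\ge0,\qquad D(x)=\langle h_xs_x\rangle_x,\qquad B(x)=\langle h_x^2\rangle_x^{1/2}.
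$$

None of these depends on $\xi$.

**Lemma A.1 (Noise bounds).** *There is $C_0$ such that, for all $e$ and all $|z|\le1$,*

$$
q(e)\le C_0\exp\!\Big(-\frac{|\nabla\psi(e)|^2}{2\beta}\Big),\qquad q(e)+|\nabla q(e)|\le C_0\sqrt{q(e)},
$$
$$
|q(e+z)-q(e)-z\cdot\nabla q(e)|\le C_0|z|^2\sqrt{q(e)}.
$$

*Proof.* Write $y=|\nabla\psi(e)|$. Taylor's theorem gives $q(e+z)\ge q(e)\exp(-z\cdot\nabla\psi(e)-\beta|z|^2/2)$ for all $z$. Integrating over $z$ gives $1\ge q(e)(2\pi/\beta)^{n/2}\exp(y^2/2\beta)$, which is the first bound.

Next, $|\nabla q(e)|=y\,q(e)$ and $\nabla^2q=q\,(\nabla\psi\nabla\psi^\top-\nabla^2\psi)$. Hence, for $|z|\le1$,

$$\|\nabla^2q(e+z)\|\le q(e)\exp(y+\beta/2)\big((y+\beta)^2+\beta\big).$$

By the first bound, one factor $\sqrt{q(e)}$ absorbs all dependence on $y$. The other two bounds follow. ∎

Since $q$ is bounded, $B(x)$ is finite for every $x$. The Cauchy–Schwarz inequality under $\pi$ gives $G+|D|\le C_0B$. Optimality of $d_H(x+z)$ gives $G(x+z)\ge\langle h_x\rangle_{x+z}$. Applying the last bound of the lemma and Cauchy–Schwarz again,

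$$
G(x+z)\ge G(x)+z\cdot D(x)-C_0|z|^2B(x)\qquad\text{for all }x\text{ and }|z|\le1. \tag{4}
$$

**Lemma A.2 (Regret must rise steeply somewhere).** *In a responsive problem there are an action $a$ and a ball $Q$ with the following property. For all $A,\zeta>0$ there is an integer $T\ge1$ such that*

$$S=\big\{x\in Q:\ |D(x)|>A\big(TG(x)+e^{-\zeta T}B(x)\big)\big\}$$

*has positive Lebesgue measure.*

*Proof.* **Step 1: choosing the action.** The function $B_H(x)=\langle\ell(d_H(x),\cdot)^2\rangle_x^{1/2}$ lies in $L^2(\mathbb R^n)$. So for each integer $N$, the integral of $B_H(x_0+tu)^2$ over $x_0\in\mathbb R^n$, unit vectors $u$ and $|t|\le N$ is finite. By Fubini's theorem we can fix $x_0$ such that $t\mapsto B_H(x_0+tu)$ is locally integrable for almost every $u$.

Take $a=d_H(x_0)$, so that $G(x_0)=0$. As $B$ is at most $B_H$ plus a constant, $B$, $G$ and $D$ are locally integrable on the same lines. Responsiveness gives $\int G=L(a)-L(d_H)>0$. Choose a ball $Q$, with center $x_0$ and radius $R$, such that $\int_QG>0$.

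**Step 2: an envelope formula.** Fix such a direction $u$. Write $G_u(t)$, $D_u(t)$ and $B_u(t)$ for the values of $G$, $u\cdot D$ and $B$ at $x_0+tu$. For a smooth compactly supported $\chi\ge0$ and $|\eta|\le1$, inequality (4) gives

$$
\int G_u(t)\,[\chi(t-\eta)-\chi(t)]\,dt\ \ge\ \eta\int D_u\chi-C_0\eta^2\int B_u\chi .
$$

Dividing by $|\eta|$ and letting $\eta\to0$ from each side gives $-\int G_u\chi'=\int D_u\chi$. Every test function is a difference of two nonnegative ones. Therefore $G_u$ agrees almost everywhere with a locally absolutely continuous function $\bar G\ge0$ whose derivative is $D_u$.

Apply (4) at $x=x_0+tu$ with $z=-tu$. Since $G(x_0)=0$, this gives $G_u(t)\le2C_0tB_u(t)$ for $0\le t\le1$. Hence $\eta^{-1}\int_0^\eta\bar G\le2C_0\int_0^\eta B_u\to0$ as $\eta\downarrow0$, and so $\bar G(0)=0$.

**Step 3: the regret cannot leave zero.** Suppose that for some $A,\zeta$ the set $S$ is null for every integer $T\ge1$. By polar coordinates, for almost every $u$ and every such $T$,

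$$\bar G'\le AT\bar G+Ae^{-\zeta T}B_u\qquad\text{almost everywhere on }[0,R].$$

If $\bar G(t_0)=0$ and $0\le t_0\le t\le\min\{R,\ t_0+\zeta/(2A)\}$, Grönwall's inequality gives

$$\bar G(t)\le Ae^{AT(t-t_0)-\zeta T}\int_0^RB_u\le Ae^{-\zeta T/2}\int_0^RB_u .$$

Letting $T\to\infty$ gives $\bar G(t)=0$. Starting at $t_0=0$, finitely many steps show that $\bar G=0$ on $[0,R]$. This holds for almost every direction, so $\int_QG=0$, a contradiction. ∎

Fix this $a$ and $Q$, and let $\zeta$ be given by Assumption 3.6. We have $(y-T)^+\le\zeta^{-1}e^{\zeta(y-T)}$. Together with Assumption 3.6 and the first bound of Lemma A.1, this gives a constant $M\ge1$ such that

$$
\big\langle\big((|V|-T)^+\big)^2\big\rangle_x^{1/2}\le Me^{-\zeta T}\qquad\text{for }V\in\{\phi_{AI},s_x\}, \tag{5}
$$

for all $x\in Q$, $T\ge1$ and $\xi\in\mathcal U$. Abbreviate $E_T(x)=TG(x)+e^{-\zeta T}B(x)$.

**Lemma A.3 (Switching rule).** *Suppose there are constants $k_1,M_1>0$ and a measurable choice of unit vectors $w(x)\in\mathbb R^m$ such that*

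$$
w(x)\cdot\langle h_x\phi_{AI}\rangle_x\ge k_1|D(x)|-M_1E_T(x) \tag{6}
$$

*for every $\xi\in\mathcal U$, every integer $T\ge1$ and almost every $x\in Q$. Then $\Gamma>0$.*

*Proof.* Take $T$ and $S$ from Lemma A.2 with $A=2(M_1+M)/k_1$. Let $[\,\cdot\,]_T$ denote clipping to $[-T,T]$. On observing signals $(x,y)$, the rule $d$ plays $a$ with probability

$$
P(x,y)=1_S(x)\Big(\frac12-\frac{[w(x)\cdot y]_T}{2T}\Big), \tag{7}
$$

and plays $d_H(x)$ otherwise. For every $\xi$,

$$
\begin{aligned}
L(d_H)-L_\xi(d)&=\frac1{2T}\int_S\Big(\big\langle h_x\,[w\cdot\phi_{AI}]_T\big\rangle_x-TG\Big)dx\\
&\ge\frac1{2T}\int_S\Big(w\cdot\langle h_x\phi_{AI}\rangle_x-ME_T\Big)dx
\ \ge\ \frac{k_1}{4T}\int_S|D|\,dx .
\end{aligned}
$$

The first inequality uses Cauchy–Schwarz and (5). The second uses (6) and the definition of $S$. The last expression is positive and does not depend on $\xi$. ∎

### A.2 Proof of Theorem 3.7

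**Part (a).** By compactness, $2k_1=\min\{|Ku|:K\in\mathcal K,\ |u|=1\}$ is positive. For a unit vector $u$, let $w_u$ be the direction of the point of the convex set $\mathcal Ku$ nearest to the origin. Then $w_u\cdot Ku\ge2k_1$ for all $K\in\mathcal K$. Since $\mathcal K$ is bounded, $w_u\cdot Ku'\ge k_1$ for all $K\in\mathcal K$ and all $u'$ in a neighborhood of $u$. Finitely many such neighborhoods cover the sphere. We can therefore choose $w(x)$ measurably so that

$$w(x)\cdot KD(x)\ge k_1|D(x)|\qquad\text{for all }K\in\mathcal K.$$

For standard Gaussian noise, $s_x=f(\theta)-x$. So when $\phi_H=x$, the right side of (2) equals $\Lambda_\xi x+K_\xi s_x$. It follows that

$$\langle h_x\phi_{AI}\rangle_x=G(x)\,\Lambda_\xi x+K_\xi D(x).$$

This gives (6) with $M_1=1+\sup_{\xi,\,x\in Q}|\Lambda_\xi x|$, and Lemma A.3 applies.

**Part (b).** Let $K_0u=0$ with $K_0\in\mathcal K$ and $u\ne0$. Put $\Pi=\operatorname{Var}(\theta\mid\phi_H)$, which is nonsingular, and consider estimating $t=u^\top\Pi^{-1}\theta$. Since $\mathbb E[\theta\mid\phi_H]=\Pi\phi_H$, we have $d_H=u^\top\phi_H$, and the problem is responsive.

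By (2), $\operatorname{Cov}_\xi(\phi_{AI},t\mid\phi_H)=K_\xi u$. Let $\Omega^\dagger$ be the pseudoinverse of the covariance of $r=\phi_{AI}-\mathbb E[\phi_{AI}\mid\phi_H]$. Then $\mathbb E_\xi[t\mid\phi_H,\phi_{AI}]=d_H+(K_\xi u)^\top\Omega^\dagger r$. A rule $d=d_H+e$ with finite expected loss therefore gains

$$2(K_\xi u)^\top\Omega^\dagger\,\mathbb E[re]-\mathbb E[e^2].$$

The two expectations do not depend on $\xi$, so the gain is affine in $K_\xi$. Its infimum over $\mathcal U$ equals its infimum over $\mathcal K$, which is at most its value $-\mathbb E[e^2]\le0$ at $K_0$. ∎

### A.3 Proof of Theorem 3.3

**Step 1: a randomized rule.** Put $\sigma^2=\operatorname{Var}(\phi_H\mid\theta)>0$. Then $\phi_H/\sigma=f(\theta)+\epsilon_H$, where $f(\theta)=v\theta/(\sigma\operatorname{Var}\theta)$ and $\epsilon_H\sim N(0,1)$ is independent of $\theta$. Equation (2) holds with

$$\Lambda=\sigma\operatorname{Cov}(\theta,\phi_{AI})/v,\qquad C=\operatorname{Cov}(\phi_H,\phi_{AI}\mid\theta)/\sigma .$$

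By (1), $K=\kappa(\Sigma)/\sigma$. Boundedness of $\mathcal U$ bounds these coefficients and gives the tail condition in Assumption 3.6. Under the hypothesis of (a), the interval $\mathcal K$ excludes zero. The proof of Theorem 3.7(a) then gives a rule of the form (7) with some guarantee $\Gamma_0>0$.

**Step 2: removing the randomization.** In the spirit of Dvoretzky et al. (1951), we draw the randomness from the signal. Let $U_j$ be the fractional part of $j\phi_H$. Let $d_j$ play $a$ when $U_j$ is less than the switching probability (7), and follow $d_H$ otherwise.

Realize all the models on one probability space by writing $\phi_{AI}=z\cdot(\theta,\phi_H,N)$. Here $N$ is an independent standard normal and $z$ ranges over a bounded set. Write $P_z$ for the resulting switching probability and $H=\ell(a,\theta)-\ell(d_H(\phi_H),\theta)$. By (7), $P_z$ is continuous in $z$ at each sample point.

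Suppose that each $d_j$ gains less than $\Gamma_0/2$ in some model $z_j$. Pass to a subsequence along which $z_j\to z$. Since $\phi_H$ has a density, the Riemann–Lebesgue lemma gives $\mathbb E[Ve^{2\pi ilj\phi_H}]\to0$ for every integrable $V$ and every integer $l\ne0$. Hence $(H,P_z,U_j)$ converges in law to $(H,P_z,U)$, with $U$ uniform and independent of $(H,P_z)$. The same holds with $P_{z_j}$ in place of $P_z$ along the sequence. As $H$ is integrable and $\mathbb P(U=P_z)=0$,

$$
-\mathbb E\big[H\,1\{U_j<P_{z_j}\}\big]\ \longrightarrow\ -\mathbb E[HP_z]=\lim_j\big(-\mathbb E[HP_{z_j}]\big)\ge\Gamma_0 .
$$

The left side is the gain of $d_j$ in model $z_j$, so this is a contradiction. This proves (a).

**Step 3: impossibility.** If $\inf|\kappa|=0$, choose $\Sigma_j\in\mathcal U$ converging to a matrix $\Sigma_\infty$ with zero margin. Under $\Sigma_\infty$, the variables $\phi_H$, $\theta-\phi_H$ and $r$ are independent and have positive variances. Thus $\Sigma_\infty$ is nonsingular, and the AI signal leaves the posterior unchanged. The densities converge pointwise, so Fatou's lemma gives, for every rule $d$,

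$$
\sup_{\Sigma\in\mathcal U}L_\Sigma(d)\ge\liminf_jL_{\Sigma_j}(d)\ge L_{\Sigma_\infty}(d)\ge L(d_H).
$$

This proves (b). Finally, if $\mathcal U$ is connected then $\kappa(\mathcal U)$ is an interval, so either (a) or (b) applies. ∎

### A.4 Proof of Proposition 3.4

Rescale so that $\sigma_H=\operatorname{Var}(r)=1$, which leaves $p$ unchanged. Write $\rho=\underline\kappa$, so that $p=1+v/\rho^2$, and let $\varphi_v$ be the density of $\phi_H$. With $Z=\theta-\phi_H$, the pair $(Z,r)$ is independent of $\phi_H$, and $\mathbb E_\Sigma[r\mid Z]=\kappa(\Sigma)Z$. By Theorem 3.3, $0<\Gamma\le L(d_H)\le1-\Delta$. Put $T_0=\sqrt{2\log(1/\Gamma)}>0$.

**Step 1: a differential inequality.** Take $a=d_H(0)$. In this proof we use the normalized quantities

$$G(x)=\mathbb E[h_x(x+Z)]\in[0,1],\qquad D(x)=\mathbb E[Zh_x(x+Z)].$$

The function $G$ is the supremum over $x'$ of the smooth 1-Lipschitz functions $x\mapsto\mathbb E[h_{x'}(x+Z)]$, and the supremum is attained at $x'=x$. Hence $G$ is Lipschitz, with $G'=D$ almost everywhere and $G(0)=0$.

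For $|x|<\rho T_0$, put $T(x)=T_0-|x|/\rho$. Consider the switch (7) with $y=r$, level $T(x)$ and $w$ the sign of $D(x)$. We have $|h_x|\le1$ and $\mathbb E(|r|-T)^+\le e^{-T^2/2}$. So under every $\Sigma$, the conditional gain from switching is at least

$$\frac{\rho|D|-TG-e^{-T^2/2}}{2T}.$$

Let $\eta(x)$ be the positive part of this expression. Switching only where $\eta>0$ shows that $\int_{-\rho T_0}^{\rho T_0}\eta\,\varphi_v\le\Gamma$. By the definition of $\eta$,

$$\rho|G'|\le TG+e^{-T^2/2}+2T_0\,\eta\qquad\text{almost everywhere.}$$

**Step 2: integration.** On $[0,\rho T_0]$ we have $(e^{T^2/2}G)'=e^{T^2/2}(G'-TG/\rho)$. Therefore

$$
G(x)\le e^{-T(x)^2/2}\Big(T_0+\frac{2T_0}{\rho}\int_0^xe^{T(s)^2/2}\eta(s)\,ds\Big). \tag{8}
$$

Define $\omega(x)=e^{-(T_0-x/\rho)^2/2}\varphi_v(x)$ on $\mathbb R$. Its integral is $I=p^{-1/2}e^{-T_0^2/(2p)}=p^{-1/2}\Gamma^{1/p}$, and $\omega(0)=\Gamma/\sqrt{2\pi v}$. Log-concavity gives $\omega(s+t)/\omega(s)\le\omega(t)/\omega(0)$ for $s,t\ge0$, and hence $\int_s^\infty\omega\le I\omega(s)/\omega(0)$. Multiply (8) by $\varphi_v$, integrate, and exchange the order of integration to obtain

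$$
\int_0^{\rho T_0}G\varphi_v\le T_0I+\frac{2T_0I}{\rho\,\omega(0)}\int_0^{\rho T_0}\eta\,\varphi_v .
$$

The mirror bound holds on $[-\rho T_0,0]$. Also $\mathbb P(|\phi_H|\ge\rho T_0)\le e^{-\rho^2T_0^2/(2v)}\le\Gamma^{1/p}$. Adding the three parts and using $v\le\rho^2p$,

$$\Delta\le\int G\varphi_v\le\big(1+2T_0+2\sqrt{2\pi}\,T_0\big)\Gamma^{1/p}.$$

The claim follows because $\sqrt2\,(2+2\sqrt{2\pi})<10$. ∎

### A.5 Proof of Proposition 3.5

**Step 1: the loss of $d^\star$ is submodular.** Put $J(\mu,\theta)=\ell(a_b(\mu),\theta)$. For $\mu<\mu'$, the function $h=J(\mu,\cdot)-J(\mu',\cdot)$ is monotone. With $N$ standard normal, optimality gives

$$\mathbb E\,h(\mu+\sigma_bN)\le0\le\mathbb E\,h(\mu'+\sigma_bN).$$

Both expectations are finite, since these beliefs have bounded densities with respect to the prior. If $h$ were nonincreasing and not constant, the left side would strictly exceed the right. So $h$ is nondecreasing, which means that

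$$
J(\mu,\theta)+J(\mu',\theta')\le J(\mu,\theta')+J(\mu',\theta)\qquad\text{for }\mu\le\mu',\ \theta\le\theta'. \tag{9}
$$

**Step 2: $\Sigma_0$ is the worst case for $d^\star$.** The variances of $\mu_b$ and $\theta$ are fixed, and their covariance is $v+b\kappa(\Sigma)$. Let $\rho_0\le\rho_1$ be their correlations under $\Sigma_0$ and under a given $\Sigma\in\mathcal U$. Both are positive. Put $t=\sqrt{\rho_1-\rho_0}$.

Let $(V_1,V_2)$ be centered Gaussian with variances $1-t^2$ and covariance $\rho_0$, which is possible because $\rho_1\le1$. Let $N_1,N_2$ be further independent standard normals. The pair $(V_1+tN_i,\ V_2+tN_j)$ has unit variances, with correlation $\rho_1$ if $i=j$ and $\rho_0$ otherwise. Rescale these four pairs to the variances of $(\mu_b,\theta)$, apply (9), and take expectations. This gives $L_\Sigma(d^\star)\le L_{\Sigma_0}(d^\star)$.

**Step 3: optimality.** The matrix $\Sigma_0$ is nonsingular and lies in the closure of $\mathcal U$. By Fatou's lemma, as in Section A.3, the guarantee of any rule is at most its gain under $\Sigma_0$. The rule $d^\star$ maximizes that gain, and by Step 2 its guarantee equals it.

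**Step 4: investment.** Under $\Sigma_0$ the success probability is $\Phi((\mu_b-\tau)/\sigma_b)$, which gives the stated threshold. The rule of Byun and Wilder overturns a refusal only if $\mu_b\ge\tau$, and overturns an investment only if $\mu_b<\tau$. It therefore takes a strictly suboptimal action under $\Sigma_0$ on the event

$$
\begin{aligned}
&\{d_H=0,\ \tau+\sigma_b\Phi^{-1}(c)<\mu_b<\tau\}&&\text{if }c<1/2,\\
&\{d_H=1,\ \tau<\mu_b<\tau+\sigma_b\Phi^{-1}(c)\}&&\text{if }c>1/2.
\end{aligned}
$$

This event has positive probability because $(\phi_H,\mu_b)$ is a nondegenerate Gaussian pair. By Step 3, the guarantee of that rule is strictly less than $\Gamma$. ∎

### A.6 Proof of Proposition 3.8

We verify (6).

**Step 1: centering without changing signs.** Put $e_x=h_x^+\,G(x)/\langle h_x^+\rangle_x$, with $0/0=0$, and $\tilde h_x=h_x-e_x$. Since $0\le G(x)\le\langle h_x^+\rangle_x$, we have $0\le e_x\le h_x^+$. Also $\langle e_x\rangle_x=G(x)$ and $\langle\tilde h_x\rangle_x=0$. The function $\tilde h_x$ is single-crossing with the same $w$ and $\theta_0$ as $h_x$. By (5),

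$$
|\langle e_xV\rangle_x|\le TG+Me^{-\zeta T}B\le ME_T\qquad\text{for }V\in\{\phi_{AI},s_x\}. \tag{10}
$$

**Step 2: comparing the AI signal with the score.** We claim that

$$
w\,\langle\tilde h_x\phi_{AI}\rangle_x\ge\frac k\beta\,|\langle\tilde h_xs_x\rangle_x|. \tag{11}
$$

If $\tilde h_x=0$ almost surely, this holds with $w=1$. Otherwise $\theta_0$ is finite, because $\tilde h_x$ has mean zero. In that case $w$ is the sign of $\langle\tilde h_x\arctan\theta\rangle_x=\langle\tilde h_x(\arctan\theta-\arctan\theta_0)\rangle_x\ne0$. So $w$ is measurable in $x$ and does not depend on $\xi$.

Let $m(\theta)=\mathbb E_\xi[\phi_{AI}\mid\theta,\phi_H=x]$. By (3), $m(\theta)-m(\theta_0)$ is nonpositive below $\theta_0$, is nonnegative above it, and has magnitude at least $k|f(\theta)-f(\theta_0)|$. Since $|\psi''|\le\beta$, we also have $|s_x(\theta)-s_x(\theta_0)|\le\beta|f(\theta)-f(\theta_0)|$. Using $\langle\tilde h_x\rangle_x=0$ at both ends,

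$$
w\langle\tilde h_x\phi_{AI}\rangle_x=\big\langle|\tilde h_x|\,|m-m(\theta_0)|\big\rangle_x
\ge\frac k\beta\big\langle|\tilde h_x|\,|s_x-s_x(\theta_0)|\big\rangle_x
\ge\frac k\beta\,|\langle\tilde h_xs_x\rangle_x| .
$$

This proves (11). Combining it with (10) gives (6) with $k_1=k/\beta$ and $M_1=(1+k/\beta)M$. Lemma A.3 completes the proof. ∎

### A.7 Proof of Proposition 3.9

**Step 1: the distribution.** Let $\theta\in\{\pm1,\pm2\}$ have prior proportional to $e^{\theta^2/2}$. Let $\phi_H=\theta+\epsilon_H$ with $\epsilon_H\sim N(0,1)$, so that the posterior at $\phi_H=x$ is proportional to $e^{x\theta}$. Choose a continuously differentiable $g$ with $g'\ge1/2$, $g(\pm1)=\pm2$ and $g(\pm2)=\pm3$. For a large constant $\sigma$ and each state $j$, define the densities

$$\nu(y)=\frac{e^{-|y|/\sigma}}{2\sigma},\qquad \nu_j(y)=\nu(y)\Big(1+\frac{g(j)\operatorname{sgn}y}{\sigma}\Big).$$

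The density $\nu_j$ has mean $g(j)$. Given $\epsilon_H$, let $j$ be the state nearest to $-\epsilon_H$, breaking ties in any fixed way. Draw $W\sim\nu_j$ independently of $\theta$, and put $\epsilon_{AI}=W-g(j)$ and $\phi_{AI}=g(\theta)+\epsilon_{AI}$.

The pair of errors is independent of $\theta$, and $\mathbb E[\epsilon_{AI}\mid\epsilon_H]=0$. So the conditions of Byun and Wilder hold. The AI signal has uniformly exponential conditional tails, and (3) holds with $k=1/2$.

**Step 2: the problem.** Let investing pay $u(\pm1)=\mp3$ and $u(\pm2)=\pm2$, and let declining pay zero. Define

$$
U_0(x)=\sum_\theta u(\theta)e^{x\theta}=2\sinh x\,(4\cosh x-3),
$$
$$
U_1(x)=\sum_\theta u(\theta)g(\theta)e^{x\theta}=12(\cosh2x-\cosh x).
$$

Since $U_0(x)$ has the sign of $x$, the problem is responsive and the human invests when $x>0$.

**Step 3: the AI never changes the decision.** If $0<|x|<1/2$, then $j=\theta$. Given $\phi_{AI}=y$, the posterior payoff from investing is then a positive multiple of $U_0(x)+U_1(x)\operatorname{sgn}(y)/\sigma$. The ratio $U_1/U_0$ is bounded on this range. So for large $\sigma$, the payoff has the sign of $x$.

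For any $x$, the density of $\phi_{AI}$ given $\theta$ and $\phi_H=x$ is some $\nu_j$ shifted by at most $6$. It therefore equals $\nu(y)(1+O(1/\sigma))$, uniformly in $\theta$, $x$ and $y$. On $|x|\ge1/2$, the ratio $\sum_\theta|u(\theta)|e^{x\theta}/|U_0(x)|$ is bounded. So for large $\sigma$, the posterior payoff has the sign of $x$ there too.

Thus $d_H$ remains optimal almost surely after the AI signal is observed, and $\Gamma=0$. ∎
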